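\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{THEO}{Theorem}
\newtheorem*{REMA}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\xhat}{\widehat{\mathbf{x}}}

\begin{document}

\title{Mixture Gaussian Signal Estimation with $\ell_\infty$ Norm Error:\\ A Short Proof via Records}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An independent and identically distributed (i.i.d.) mixture Gaussian signal is observed through parallel scalar Gaussian channels. Tan, Baron, and Dai showed that the Wiener filter matched to the component of largest variance is asymptotically optimal for $\ell_\infty$ norm error. We give a short, self-contained proof. Summing a geometric series shows that the record errors caused by the other components have a finite expected sum. A reflection of the signal and the triangle inequality then compare the Wiener filter with any estimator. No limit law for Gaussian maxima and no typical sets are used. The proof also gives more: the excess mean error of the Wiener filter tends to zero without normalization, both on average and conditionally on almost every output sequence. The version of the theorem with arbitrary component means follows from the same argument.
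\end{abstract}

\begin{IEEEkeywords}
Estimation theory, Gaussian mixtures, $\ell_\infty$ norm error, parallel scalar channels, record values, Wiener filter.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation}
Gaussian mixtures are a standard model for sparse and heterogeneous signals, and the $\ell_\infty$ norm is the natural error metric when no entry may be estimated badly. For squared error, the best estimator of such a signal is in general nonlinear. For $\ell_\infty$ error, Tan, Baron, and Dai~\cite{TBD13,TBD14} found that a linear filter is asymptotically optimal, and that it need not know the mixture weights. Their proofs compute how fast the largest error grows in each component. Our purpose is to show that this computation can be avoided.

\subsection{Problem setting}
Consider the {\em parallel scalar Gaussian channels}
\begin{equation}
r_i=x_i+z_i,\qquad i=1,2,\ldots,
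\label{eq:channel}
\end{equation}
where the noise is i.i.d. $\mathcal N(0,\mu_z)$ and independent of the input. The input is i.i.d. {\em mixture Gaussian},
\begin{equation}
x_i\sim s_1\cdot\mathcal N(0,\mu_1)+\cdots+s_K\cdot\mathcal N(0,\mu_K),
\label{eq:mixture}
\end{equation}
with $\mathcal N(0,0)=\delta_0$. Discarding components of weight zero and merging identical ones, we take all $s_k>0$ and $\mu_1>\mu_k$ for $k\ge2$. We assume $\mu_1,\mu_z>0$, since otherwise $\x$ can be recovered exactly. The {\em sparse Gaussian} input is the case $K=2$, $\mu_2=0$.

Let $\rr$ be the whole output sequence. An {\em estimator} assigns to each $N$ a measurable function $\xhat=\xhat^{(N)}(\rr)\in\mathbb R^N$. Estimators that use only $r_1,\ldots,r_N$ are included, and for them conditioning the error on $\rr$ is the same as conditioning on these $N$ outputs. The {\em Wiener filter} is
\begin{equation*}
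\xhat_{\rm W}=c\,\rr,\qquad c=\frac{\mu_1}{\mu_1+\mu_z}.
\end{equation*}
We denote the $\ell_\infty$ errors of $\xhat$ and $\xhat_{\rm W}$ in dimension $N$ by
\begin{equation*}
L_N=\max_{i\le N}\big|x_i-\widehat x^{(N)}_i\big|,\qquad
W_N=\max_{i\le N}|x_i-\widehat x_{{\rm W},i}|.
\end{equation*}

\subsection{Related work}
The theorem is due to Tan, Baron, and Dai~\cite[Theorems 1 and 2]{TBD13}, as is the insight that the largest error comes from the component of largest variance. Their later paper~\cite{TBD14} allows nonzero means and states optimality as the convergence to $1$ of a ratio of mean errors. These are the only proofs we know, and each has three ingredients. The first is a limit law for Gaussian maxima, taken from Berman~\cite{Berman} in~\cite{TBD13} and from Gnedenko~\cite{Gnedenko} in~\cite{TBD14}. The second is a typical set for the number of entries in each component, whose complement is treated by a case analysis in~\cite{TBD14}. The third is Sherman's theorem~\cite{Sherman} on the optimality of the Wiener filter for Gaussian inputs.

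Our two tools are also classical. The geometric series below is the one that gives the intensity $dF/(1-F)$ of the record values of an i.i.d. sequence with continuous distribution function $F$; see Shorrock~\cite{Shorrock}. The reflection is the symmetry and convexity argument behind results such as Sherman's, written as a two-point bound in the manner of Le Cam~\cite[Chapter 2]{Tsybakov}. No result from any of these works is used in the proofs.

\subsection{Contributions}
We replace the first two ingredients by the convergence of one integral, and the third by the triangle inequality. The outcome is a single inequality between random variables, \eqref{eq:key} below, from which the almost sure statement of~\cite{TBD13} and the ratio statement of~\cite{TBD14} can both be read off. It also shows that the {\em difference} between the mean error of the Wiener filter and the optimal mean error tends to zero.

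Section~\ref{sec:review} records the elementary facts we need about the Wiener filter. Section~\ref{sec:main} states the results, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Review of the Wiener Filter}
\label{sec:review}
Let $k_i$ be the component from which $x_i$ is drawn, and let
\begin{equation*}
e_i=x_i-c\,r_i=(1-c)x_i-c\,z_i
\end{equation*}
be the error of the Wiener filter in entry $i$. The triples $(k_i,r_i,e_i)$ are i.i.d. Given $k_i=k$, the pair $(r_i,e_i)$ is jointly Gaussian, and $e_i$ has mean zero and variance
\begin{equation*}
\sigma_k^2=(1-c)^2\mu_k+c^2\mu_z .
\end{equation*}
Write $f_k$ for this conditional density of $e_i$. We use two facts.
\begin{itemize}
\item[(F1)] For $k\ge2$ we have $0<\sigma_k<\sigma_1$.
\item[(F2)] Given $k_i=1$, the error $e_i$ is independent of $r_i$, because their covariance is $(1-c)\mu_1-c\mu_z=0$.
\end{itemize}

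\section{Main Results}
\label{sec:main}

\subsection{Sparse Gaussian and mixture Gaussian inputs}

\begin{THEO}
\label{thm:main}
For the channels~\eqref{eq:channel} with input~\eqref{eq:mixture}, the Wiener filter is asymptotically optimal for $\ell_\infty$ error with probability $1$, in both of the following senses.
\begin{itemize}
\item[(i)] For every estimator and every sequence of constants $a_N>0$,
\begin{equation}
\Pr\left\{E\Big[\limsup_{N\to\infty}a_NW_N\,\Big|\,\rr\Big]\le
E\Big[\limsup_{N\to\infty}a_NL_N\,\Big|\,\rr\Big]\right\}=1.
\label{eq:inside}
\end{equation}
\item[(ii)] There are functions $\Delta_N(\rr)\ge0$, tending to $0$ with probability $1$ and in mean, such that for every estimator, with probability $1$,
\begin{equation*}
E[W_N\mid\rr]\le E[L_N\mid\rr]+\Delta_N(\rr)\qquad\text{for all }N.
\end{equation*}
\end{itemize}
\end{THEO}

The proof is in Appendix~\ref{app:main}. Its idea is as follows. Reflect every entry of the first component about its Wiener estimate. The reflected signal explains the output exactly as well as the true one. If the largest Wiener error occurs in the first component, the two signals are $2W_N$ apart, so the two errors of any estimator average to at least $W_N$. Otherwise another component has set a record error, and the sum of all such records has finite mean.

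\begin{REMA}
Part (i) with $a_N=1$ is the statement of~\cite[Theorems 1 and 2]{TBD13}, with upper limits so that no limit has to be assumed to exist. Since $W_N\to\infty$, both sides are infinite in that case. This is why we allow any normalization, for example $a_N=1/\sqrt{\ln (N+1)}$, and why we add part (ii), which compares the errors at finite $N$. Taking expectations in (ii) gives
\begin{equation*}
0\le E[W_N]-\inf_{\xhat}E[L_N]\le E[\Delta_N]\longrightarrow0 .
\end{equation*}
\end{REMA}

\subsection{Inputs with arbitrary means}
The next theorem contains~\cite[Theorems 1 and 2]{TBD14}. Several components may now share the largest variance.

\begin{THEO}
\label{thm:means}
In the channels~\eqref{eq:channel}, let the input be i.i.d. with $x_i\sim\sum_{k=1}^Ks_k\cdot\mathcal N(m_k,\mu_k)$, where all $s_k>0$ and $\mu_1=\max_k\mu_k>0$. Let $W_N$ be the error of the Wiener filter $\widehat x_{{\rm W},i}=m_1+c(r_i-m_1)$, and put
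\begin{equation*}
b=(1-c)\max\{|m_k-m_1|:\mu_k=\mu_1\}.
\end{equation*}
Then \eqref{eq:inside} holds whenever $a_Nb\to0$, and part (ii) of Theorem~\ref{thm:main} holds with $b$ added to the right side. In particular,
\begin{equation*}
\lim_{N\to\infty}\frac{E[W_N]}{\inf_{\xhat}E[L_N]}=1 .
\end{equation*}
\end{THEO}

If only one component has the largest variance, then $b=0$ and Theorem~\ref{thm:main} holds unchanged. The proof is in Appendix~\ref{app:means}.

\section{Conclusion}
\label{sec:concl}
The optimality of the Wiener filter rests on two properties of its error: it is conditionally symmetric in the component of largest variance, and it has lighter tails in the other components. Its growth rate plays no role. The results are asymptotic, and are compatible with the simulations in~\cite{TBD13}, where nonlinear estimators do better at moderate $N$. We have not addressed the claim in~\cite{TBD13} about linear mixing systems, which rests on a separate decoupling assumption, or the conjecture there about $\ell_p$ estimators.

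\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

{\em Records.} Call $i$ a {\em stray record} if $k_i\ne1$ and $|e_j|\le|e_i|$ for all $j<i$. Let $S$ be the sum of $|e_i|$ over all stray records $i\ge1$. For $t\ge0$, put
\begin{equation*}
T(t)=\Pr(|e_1|>t)\ge s_1\int_t^{t+1}f_1(u)\,du\ge s_1f_1(t+1)>0 .
\end{equation*}
Given $k_i=k\ge2$ and $e_i=u$, the index $i$ is a stray record with probability $(1-T(|u|))^{i-1}$. Summing this geometric series over $i$,
\begin{equation}
E[S]=\sum_{k\ge2}s_k\int_{\mathbb R}\frac{|u|\,f_k(u)}{T(|u|)}\,du
\le\sum_{k\ge2}\frac{s_k}{s_1}\int_{\mathbb R}\frac{|u|\,f_k(u)}{f_1(|u|+1)}\,du<\infty .
\label{eq:records}
\end{equation}
The integrals converge because $f_k(u)/f_1(|u|+1)$ is a constant multiple of
$\exp\big(\frac{(|u|+1)^2}{2\sigma_1^2}-\frac{u^2}{2\sigma_k^2}\big)$, and $\sigma_k<\sigma_1$ by (F1). Also, $W_N$ increases to $\infty$ with probability $1$, since $\Pr(W_N\le t)=(1-T(t))^N\to0$ for every $t$. Hence
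\begin{equation*}
D_N=S\cdot\mathbf 1\{W_N\le S\}
\end{equation*}
is bounded by the integrable variable $S$ and, with probability $1$, is zero for all large $N$.

{\em Reflection.} Recall that $x_i=c\,r_i+e_i$. Define $x_i'=c\,r_i-e_i$ if $k_i=1$, and $x_i'=x_i$ otherwise. By (F2) and the symmetry of $f_1$, changing the sign of $e_i$ when $k_i=1$ preserves the law of $(k_i,r_i,e_i)$. These triples are independent, so $(\x',\rr)$ has the same law as $(\x,\rr)$. Fix an estimator, and let $L_N'=\max_{i\le N}|x_i'-\widehat x_i^{(N)}|$. Because the estimator is a function of $\rr$, the sequences $(L_N')$ and $(L_N)$ have the same conditional law given $\rr$.

{\em Comparison.} Choose $i\le N$ with $|e_i|=W_N$. If $k_i=1$, then $2W_N=|x_i-x_i'|\le L_N+L_N'$ by the triangle inequality. If $k_i\ne1$, then $i$ is a stray record, so $W_N\le S=D_N$. In both cases,
\begin{equation}
W_N\le\tfrac12\,(L_N+L_N')+D_N .
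\label{eq:key}
\end{equation}
For (ii), apply $E[\,\cdot\mid\rr]$ to~\eqref{eq:key} and set $\Delta_N=E[D_N\mid\rr]$. By dominated convergence, $\Delta_N\to0$ with probability $1$ and in mean. For (i), multiply~\eqref{eq:key} by $a_N$. Since $D_N$ is eventually zero,
\begin{equation*}
\limsup_{N\to\infty} a_NW_N\le\tfrac12\limsup_{N\to\infty} a_NL_N+\tfrac12\limsup_{N\to\infty} a_NL_N',
\end{equation*}
and applying $E[\,\cdot\mid\rr]$ gives~\eqref{eq:inside}. \hfill$\qed$

\section{Proof of Theorem~\ref{thm:means}}
\label{app:means}
The error is now $e_i=x_i-\widehat x_{{\rm W},i}=(1-c)(x_i-m_1)-c\,z_i$. Given $k_i=k$, its density $f_k$ is that of $\mathcal N(b_k,\sigma_k^2)$, where $b_k=(1-c)(m_k-m_1)$. In particular, $f_1$ is unchanged.

In the definition of a stray record, replace $k_i\ne1$ by $\mu_{k_i}<\mu_1$. Then~\eqref{eq:records} holds with the sums taken over $\{k:\mu_k<\mu_1\}$, because the shift $b_k$ does not affect the coefficient of $u^2$ in the exponent. Thus $W_N\to\infty$, and $D_N$ has the same properties as before.

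If $\mu_k=\mu_1$, then given $k_i=k$ the variable $e_i-b_k$ is symmetric and, by the covariance computation in (F2), independent of $r_i$. Set $x_i'=x_i-2(e_i-b_{k_i})$ when $\mu_{k_i}=\mu_1$, and $x_i'=x_i$ otherwise. Again $(\x',\rr)$ has the law of $(\x,\rr)$. At a reflected index $|x_i-x_i'|\ge2(|e_i|-b)$, so the comparison step gives
\begin{equation*}
W_N\le\tfrac12\,(L_N+L_N')+b+D_N .
\end{equation*}
The first two assertions follow as in Appendix~\ref{app:main}. Taking expectations also gives
\begin{equation*}
E[W_N]-b-E[S]\le\inf_{\xhat}E[L_N]\le E[W_N].
\end{equation*}
Since $E[W_N]$ is finite and tends to $\infty$ by monotone convergence, the ratio tends to $1$. \hfill$\qed$

\end{document}
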